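# Limits of exact solvability in large linear autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large-size limit of gradient flow is usually regarded as solved once a few order parameters obey a closed system of ODEs. Golikov, Gusev and Yarotsky arranged the limits of the weight-tied linear autoencoder into 21 phases, the faces of a triangular prism. They solved three of the five basic regimes explicitly, reduced the small-data regime to an infinite hierarchy, and left the free regime open. We determine in which phases a finite system of ODEs exists. In 16 phases, the train and population curves satisfy algebraic differential equations. In the other five, including the small-data and free regimes, they satisfy no such equation for almost every parameter value. In the small-data regime the lower bound is quantitative and tight: the first $N$ terms of the expansion in the input-to-latent ratio generically require $\Theta(N^2)$ order parameters. This also excludes algebraic PDEs and Marchenko–Pastur integral formulas of the kind that solve the other regimes.

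## 1 Introduction

Many exact results on learning dynamics reduce a large system to a few scalar equations [17, 18]. In other problems the reduction stops at an infinite system [4, 8]. One then rarely knows whether better variables have been overlooked. This raises a question: *For which scalings does a limiting learning curve have a finite description, and how can one prove that it has none?*

The weight-tied linear autoencoder is well suited to this question. Golikov, Gusev and Yarotsky [7] classified its scaling limits and ranked the five basic ones by the complexity of their solutions. They obtained a closed formula (large-data), a spectral integral (mean-field), a planar ODE (narrow-latent) and an infinite moment hierarchy (small-data). The free regime was left unsolved. These are upper bounds on complexity. We prove lower bounds.

**Our contributions.**

1. We decide, for each of the 21 phases, whether its generic learning curves are governed by finitely many algebraic ODEs (Theorem 3.1). The answer is negative exactly in the mean-field, small-data, free, small-data–free and balanced phases.
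2. We identify the small-data hierarchy with a Volterra lattice on a half-line. Its first $N$ corrections in $p/n$ need between $N^2/6-4N$ and $(N+1)(N+2)$ order parameters (Theorem 4.3).
3. We show that solving algebraic PDEs and taking Marchenko–Pastur (MP) averages produces only linear growth of this count. These operations give all three explicit solutions of [7], but cannot give the small-data curves (Corollary 4.4).

## 2 Problem statement

Let $U\in\mathbb R^{n\times p}$, $A=U^\top U$ and $S=XX^\top/m$, where $X\in\mathbb R^{p\times m}$ has i.i.d. standard Gaussian entries. The losses and the flow are
$$
\widehat L=\frac{\operatorname{Tr}[S(I-A)^2]}{2p},\qquad L=\frac{\operatorname{Tr}(I-A)^2}{2p},\qquad \dot U=-\eta\nabla\widehat L .
$$
The entries of $U(0)$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of $X$. As in [7], put $\phi=p/m$, $\psi=p/n$ and $\rho=n\sigma^2$. We write $\nu_\psi$ for the MP law with ratio $\psi$.

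To treat all scalings together, choose a unit $\gamma>0$ and set
$$
\xi=(\gamma,a,b;\alpha,\beta)=\Big(\gamma,\ \gamma\rho,\ \gamma\rho\psi;\ \frac{2\eta}{\gamma p},\ \frac{2\eta}{\gamma m}\Big).
$$

**Lemma 2.1 (Limiting curves).** *Let $p,n,m\to\infty$, with $\xi$ converging in $[0,\infty)^5$. Then*
$$
\frac{\gamma^2}{a}\Big(\mathbb E\widehat L(t)-\frac12\Big)\to\widehat F(t;\xi),\qquad
\frac{\gamma^2}{a\alpha}\,\mathbb E\big[L(t)-L(0)\big]\to F(t;\xi),
$$
*uniformly on compact subsets of $[0,\infty)$. The limits are real analytic in $t$. Their Taylor coefficients at $t=0$ are polynomials in $\xi$ over $\mathbb Q$, homogeneous in each of the groups $(\gamma,a,b)$ and $(\alpha,\beta)$.*

Rescaling either group only rescales the axes of the curves. We can choose $\gamma$ and $\eta$ so that $\gamma+a+b=\alpha+\beta=1$, which places $\xi$ in a triangular prism. Its 21 faces, counting the interior, are the phases of [7, Theorem 3.1]. The interior is the *balanced* phase, and the facets are
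$$
\begin{gathered}
\beta=0\ \text{(large-data)},\qquad \alpha=0\ \text{(small-data)},\\
a=0\ \text{(narrow-latent)},\qquad b=0\ \text{(mean-field)},\qquad \gamma=0\ \text{(free)}.
\end{gathered}
$$

## 3 A solvability diagram of learning regimes (B)

**General framework.** For power series $f_1,\dots,f_l$, let $\mathbb C\langle f_1,\dots,f_l\rangle\subset\mathbb C((t))$ be the field generated by them and all their derivatives. Define
$$
\operatorname{ord}(f_1,\dots,f_l)=\operatorname{trdeg}_{\mathbb C}\mathbb C\langle f_1,\dots,f_l\rangle .
$$
Suppose the $f_i$ are rational functions of a solution of $d$ autonomous first-order ODEs with rational right-hand sides. Then $\operatorname{ord}\le d$. So $\operatorname{ord}$ bounds the number of such order parameters from below, however they are chosen.

We say that $f$ has a *finite closure* if $\operatorname{ord}f<\infty$. Equivalently, $f$ is differentially algebraic [16]: $P(f,\dot f,\dots,f^{(r)})=0$ for some nonzero complex polynomial $P$.

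This class contains the elementary, error, Bessel, hypergeometric, elliptic and Painlevé functions. It also contains the output of any finite ODE system built from such functions by arithmetic and composition, since each subexpression adds a finite amount to the transcendence degree.

On a face of the prism, normalize one nonzero coordinate in each group to $1$. A point is *generic* if its remaining nonzero coordinates are algebraically independent over $\mathbb Q$. For example, this condition concerns $(\rho,\psi)$ in the small-data regime and $(\phi,\psi)$ in the free regime. Almost every point of a face is generic.

**Theorem 3.1 (Solvability diagram).**

1. *In the mean-field, small-data, free, small-data–free and balanced phases, neither $\widehat F$ nor $F$ has a finite closure at any generic point.*
2. *In the other 16 phases, both curves have a finite closure at every point.*

| Phases | Number | Finite closure | Reason |
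|---|---|---|---|
| Large-data, narrow-latent, and their faces | 13 | yes | solutions in [7] |
| Remaining edges and vertex of mean-field | 3 | yes | elementary formulas |
| Mean-field | 1 | no | Theorem 4.1 |
| Small-data–free edge | 1 | no | Corollary 4.4 |
| Small-data, free, balanced | 3 | no | they degenerate to that edge |

**Proof sketch.** Since the Taylor coefficients are polynomial in $\xi$, a finite closure at a generic point of a face passes to its entire boundary. It therefore suffices to exhibit closures on four faces and to rule them out on two. Those two are the mean-field facet and the small-data–free edge, treated in the next section. Appendix B has the full proof. ∎

## 4 Lower bounds in extreme regimes (C)

### 4.1 Mean-field (C.1)

Let $x$ solve $\dot x=2x(\gamma-x)$ with $x(0)=a$. Let $\omega$ be the semicircle law with mean $\alpha+\beta$ and variance $\alpha\beta$; it is the measure $\lambda\,\nu_\phi(d\lambda)$ dilated by $\alpha$. In our normalization, [7, Theorem 4.1] reads
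$$
a\widehat F(t)=\int\big(\tfrac12x^2-\gamma x\big)(\lambda t)\,\omega(d\lambda),\qquad
a\dot F(t)=-2\int\big(x(\gamma-x)^2\big)(\lambda t)\,\omega(d\lambda).\tag{1}
$$
It is remarked in [7] that these integrals cannot be evaluated analytically. The following theorem makes that precise.

**Theorem 4.1.** *For every $\phi\in(0,\infty)$ and every positive $\rho\notin\{\frac12,1\}$, neither mean-field curve has a finite closure.*

Formula (1) is nevertheless explicit. For the small-data regime we therefore want a lower bound that also excludes formulas of this type.

### 4.2 Small-data (C.2–C.4)

**Proposition 4.2 (Lattice form).** *On the closed facet $\alpha=0$, with $\beta=1$,*
$$
a\widehat F=\tfrac12x_1(x_1+x_2)-\gamma x_1,\qquad a\dot F=-2x_1\big[(\gamma-x_1-x_2)^2+x_2x_3\big],\tag{2}
$$
*where the power series $x_j(t)$ solve*
$$
\dot x_1=x_1(2\gamma-2x_1-x_2),\qquad \dot x_2=-x_2(x_1+x_3),\qquad \dot x_j=x_j(x_{j-1}-x_{j+1})\quad(j\ge3),\tag{3}
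$$
*with $x_j(0)=a$ for odd $j$ and $x_j(0)=b$ for even $j$.*

Away from its first two sites, (3) is the Volterra lattice, a classical integrable system [10, 13]. With a different boundary condition and constant initial data, it is solved by Bessel functions [2]. The boundary created by the loss rules out any such solution.

Normalize $a=1$, so that $b=\psi$ and $\gamma=1/\rho$. The value $\gamma=0$ is the small-data–free edge. For a series $f=\sum_kf_k(t)\psi^k$, put
$$
d_N(f)=\operatorname{ord}(f_0,\dots,f_N).
$$
For a loss curve, $f_0$ is the infinite-width limit and the other $f_k$ are its corrections in $p/n$.

**Theorem 4.3 (Quadratic number of order parameters).** *Let $\gamma$ be zero or transcendental, and let $f\in\{\widehat F,F\}$. For every $N$,*
$$
\frac{N^2}{6}-4N\ \le\ d_N(f)\ \le\ (N+1)(N+2).
$$

Let $\mathcal S$ be the smallest subset of $\mathbb C[[t,\psi]]$ with the following properties.

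- **(S1)** It contains $\psi$ and every series in $t$ alone. It is closed under sums, products, $\partial_t$ and $\partial_\psi$.
- **(S2)** It contains every solution in $\mathbb C[[t,\psi]]$ of a nonzero polynomial PDE with coefficients in $\mathcal S$. This includes ODEs and algebraic equations.
- **(S3)** Together with $h$, it contains $\int h(t,\lambda-1)\,\nu_\psi(d\lambda)$, integrated term by term.

The large-data solution of [7] lies in $\mathcal S$. So do the mean-field and narrow-latent solutions, with $\phi$ in place of $\psi$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, neither small-data curve belongs to $\mathcal S$. In particular, neither satisfies a nonzero polynomial PDE in $(t,\psi)$.*

### 4.3 Free (B.2)

The free curves are the limits on the time scale $\eta\asymp\sigma^{-2}$. As $\phi\to\infty$ they degenerate to the curves of (3) with $\gamma=0$. They therefore have no finite closure at generic $(\phi,\psi)$. The problem left open in [7] has no solution of the large-data or narrow-latent type on any open set of parameters.

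## 5 Discussion, limitations, and future work

**Two obstructions.** The mean-field curve lacks a finite closure because it averages a continuum of independent modes, so one spectral integral still describes it. In the small-data regime the modes interact through the boundary of the lattice. On average, the $k$-th correction in $p/n$ then brings order $k$ new transcendental functions, while the constructions in $\mathcal S$ supply a bounded number per order.

**The role of genericity.** Some restriction on the parameters is needed. At $\rho=1$ the mean-field curves are constant. At the same value, all small-data corrections lie in $\mathbb C[t,e^{-2t}]$, so $d_N\le2$.

**Limitations and open problems.** Outside the mean-field regime, our lower bounds do not cover any particular rational value of $\psi$. They concern exact curves on the natural time scale of each phase, and do not restrict approximations or limits on longer time scales. For the free and balanced phases we exclude only finite closures. Representations outside $\mathcal S$, such as Fredholm determinants, are not excluded. The sharp constant in Theorem 4.3 is open.

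## AI Use Statement

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked. No result relies on numerical computation.

## A Related works

### A.1 Solvable and unsolvable learning dynamics

**Prior work.** The prism and the four limit theorems that we use are from [7]. That paper builds on [19], where loss expansions are summed through first-order PDEs. The closest negative result we know is Park's [15]: the flow of a four-parameter nonlinear network is not integrable and has no general Liouvillian solution. Katriel [11] showed that generic polynomial flows are differentially transcendental as functions of their initial data.

**Our contribution.** A trajectory of a finite-dimensional polynomial flow always has a finite closure in time, whether or not the flow is integrable. We show that this property can be lost in the large-size limit, and we locate the phases where it is lost. We know of no earlier lower bound of this kind for limiting learning curves.

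### A.2 Lattices and differential algebra

**Prior work.** The use of continued fractions for the Volterra lattice goes back to [10, 13]. Integrable boundary conditions and Bessel or Painlevé solutions for such lattices are studied in [1–3]. Lemma C.1 is a ring version of Ostrowski's theorem on primitives [14]. The recursion in Appendix C.4 adapts an argument of Hurwitz [9].

**Our contribution.** The lattice form of the small-data limit and the quadratic count of independent corrections are new.

## B Proof of the solvability diagram

### B.1 Limiting curves (Lemma 2.1)

Put $B=\gamma A$ and $C=\alpha S$. The flow becomes
$$
\dot B=\gamma(BC+CB)-\tfrac12(B^2C+2BCB+CB^2).
$$
For a word $M$ containing both $B$ and $C$, write $\langle M\rangle=\mathbb E\operatorname{Tr}M/(pa\alpha)$. The normalized train loss is $\langle\frac12CB^2-\gamma CB\rangle$. The derivative of the normalized population loss is $-2\langle CB(\gamma-B)^2\rangle$. So it suffices to study $\langle M\rangle$.

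*Taylor coefficients.* Let $M$ have $i$ letters $B$ and $j$ letters $C$. As in [7, Appendix B], each Wick pairing at $t=0$ gives a connected graph with $i+j$ edges. Let it have $v_p,v_n,v_m$ vertices of the three index types. Then $1\le v_n\le i$, $1\le v_m\le j$ and $v_p+v_n+v_m\le i+j+1$. Its contribution to $\langle M\rangle$ is
$$
a^{v_n-1}b^{i-v_n}\alpha^{v_m-1}\beta^{j-v_m}\,p^{v_p+v_n+v_m-i-j-1}.
$$
Hence $\langle M\rangle(0)$ converges to a bihomogeneous polynomial. By the flow equation, so does each time derivative at $0$.

*Bounds.* Let $Z=\max\{1,\gamma,\|B(0)\|,\|C\|\}$. By [7, Lemma C.2], $\|A(t)\|\le\max\{1,\|A(0)\|\}$, so $\|B(t)\|\le Z$. Also
$$
\tfrac{d}{dt}\operatorname{Tr}BC=2\gamma\operatorname{Tr}BC^2-\operatorname{Tr}B^2C^2-\operatorname{Tr}BCBC\le2\gamma Z\operatorname{Tr}BC .
$$
Read cyclically, $M$ contains disjoint factors $B^{1/2}C^{1/2}$ and $C^{1/2}B^{1/2}$. Each has squared Frobenius norm $\operatorname{Tr}BC$. Thus
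$$
|\operatorname{Tr}M(t)|\le Z^{|M|}e^{2\gamma Zt}\operatorname{Tr}B(0)C .
$$
The variable $\operatorname{Tr}B(0)C/(pa\alpha)$ is an average of terms $(z^\top x)^2/p$ with independent standard Gaussian vectors $z,x$. Its second moment is at most $9$. By Gaussian norm concentration [5], $\sqrt Z$ exceeds a fixed constant by $y$ with probability at most $2e^{-cpy^2}$. Cauchy–Schwarz now gives
$$
\limsup\ \sup_{[0,T]}|\langle M\rangle|\le K^{|M|},
$$
with $K$ independent of $M$.

The $l$-th derivative of $M$ is a combination of words of length at most $|M|+2l$. The absolute values of the coefficients sum to at most $(2\gamma+2)^l\prod_{i<l}(|M|+2i)$. Therefore
$$
\limsup\ \sup_{[0,T]}|\partial_t^l\langle M\rangle|\le K_1^{l+1}l!\,.
$$
By Arzelà–Ascoli, every subsequence has a further subsequence converging in $C^\infty[0,T]$. Each limit is analytic and has the Taylor series found above, so the limit is unique. ∎

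### B.2 Specialization and proof of Theorem 3.1

**Lemma B.1.** *Let $g_1,\dots,g_l\in\mathbb Q[\theta][[t]]$, and let $\theta_*$ have algebraically independent coordinates. Suppose the $g_i(\cdot\,;\theta_*)$ are algebraically dependent over $\mathbb C$. Then the $g_i$ satisfy a nonzero polynomial relation over $\mathbb Q[\theta]$, and the $g_i(\cdot\,;\theta)$ are dependent for every $\theta$.*

*Proof.* Relations of degree at most $d$ form the kernel of a matrix over $\mathbb Q[\theta]$ with finitely many columns. For some $d$, all its maximal minors vanish at $\theta_*$. They therefore vanish identically. ∎

Applying the lemma to finite sets of derivatives shows that $\operatorname{ord}$ is maximal at $\theta_*$. So a finite closure at a generic point of a face gives one at every point of the closed face.

*Part 2.* Each of the 16 phases lies in one of four closed faces.

- **$\beta=0$.** By [7, Theorem 4.2], both losses are algebraic functions of an exponential of $t$.
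- **$a=0$.** Let $M(q)=\int e^{q\lambda}\nu_\phi(d\lambda)$. By [7, Theorem 4.3], after rescaling time both curves are polynomials in $x$ and $M'(q)/M(q)$, where
$$\dot x=4x(1-x)M'(q)/M(q),\qquad \dot q=2(2-x).$$
The function $M'(q)=e^{(1+\phi)q}I_1(2\sqrt\phi\,q)/(\sqrt\phi\,q)$ solves a second-order linear ODE over $\mathbb C(q)$. So $\mathbb C(x,q,M,M',M'')$ is closed under $d/dt$.
- **$b=\alpha=0$.** Formula (1) extends to the closed mean-field facet by polynomiality. Here $\omega$ is a point mass and $x$ is elementary.
- **$b=\gamma=0$.** Here $x$ is rational, so the integrals in (1) are algebraic functions of $t$.

*Part 1.* The mean-field case follows from Theorem 4.1. Suppose a curve on the edge $\alpha=\gamma=0$ had a finite closure at a transcendental $\psi$. By Lemma B.1 it would satisfy a nonzero ODE with coefficients in $\mathbb Q[\psi]$, contradicting Corollary 4.4. This edge lies in the closure of the small-data, free and balanced phases, which settles those three. ∎

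## C Proofs of the lower bounds

### C.1 Mean-field (Theorem 4.1)

Take $\gamma=1$. Each integral in (1) has the form
$$
f(t)=\int_{\lambda_-}^{\lambda_+}h(\lambda t)\,w(\lambda)\,d\lambda,\qquad w(\lambda)=c\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)} .
$$
Here $h$ is a nonconstant polynomial in $x(\tau)=\rho/(\rho+(1-\rho)e^{-2\tau})$. Its poles are $\tau_j=\tau_0+\pi\mathrm ij$ for $j\in\mathbb Z$, and $\operatorname{Re}\tau_0=\frac12\log|1-1/\rho|\ne0$. The slits
$$
\Gamma_j=\{\tau_j/\lambda:\ \lambda\in[\lambda_-,\lambda_+],\ \lambda>0\}
$$
therefore lie on distinct rays and form a locally finite family. The function $f$ is holomorphic on their complement $\Omega$, which is connected.

Let $\sum_{l=1}^eh_l(\tau-\tau_j)^{-l}$, with $h_e\ne0$, be the principal part of $h$ at $\tau_j$. When $t$ crosses the interior of $\Gamma_j$, one pole crosses the contour. So $f$ continues to $f+J_j$, where
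$$
J_j(t)=\pm2\pi\mathrm i\sum_{l=1}^e\frac{h_l}{(l-1)!}\,t^{-l}\,w^{(l-1)}(\tau_j/t)
$$
and $w$ now denotes a branch on $\mathbb C\setminus[\lambda_-,\lambda_+]$. The function $J_j$ is meromorphic off $\Gamma_j$. It has a branch point at $\tau_j/\lambda_+$, where the term $l=e$ dominates. Hence the $J_j$ are linearly independent over $\mathbb C$.

Suppose $P(f,\dots,f^{(r)})=0$, with $P$ of degree $d\ge1$. Crossing distinct slits in turn shows that $f+\sum_{j\in I}J_j$ satisfies the same equation for every finite set $I$.

Take the alternating sum of these identities over all subsets $I$ of $d$ distinct indices $j_1,\dots,j_d$. The result is
$$
\widetilde P(\mathbf J_{j_1},\dots,\mathbf J_{j_d})=0,\qquad \mathbf J_j=(J_j,\dots,J_j^{(r)}),
$$
where $\widetilde P$ is the symmetric multilinear form of the top-degree part of $P$.

Choose $d$ disjoint groups of $r+1$ indices, and a point where all $d$ Wronskians are nonzero. There the vectors $\mathbf J_j$ of each group form a basis of $\mathbb C^{r+1}$. So $\widetilde P=0$, a contradiction. ∎

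### C.2 The lattice (Proposition 4.2)

Take $\gamma=1$ and $a,b>0$, so that $\eta=m/2$. With this time normalization, the small-data theorem of [7, Theorem 4.5 and Appendix C.5] states that
$$
a\widehat F=\tfrac12x_1(x_1+\mu_1)-x_1,\qquad aF=\tfrac12(1-x_1)^2+x_1\mu_1+\int_0^tx_1(\mu_1-\mu_2)+\text{const},
$$
where $\mu_0=1$ and
$$
\dot x_1=x_1(2-2x_1-\mu_1),\qquad \dot\mu_k=-\mu_{k+1}-x_1\sum_{j=0}^{k-1}\mu_j\mu_{k-j}+\mu_1\mu_k .
$$
The initial values are $x_1(0)=a$ and the Narayana polynomials $\mu_k(0)=\sum_j\mathrm{Nar}(k,j)a^{k-j}b^j$.

Put $h_2=\sum_k\mu_kz^k$. Define $x_j$ and $h_{j+1}$ for $j\ge2$ by
$$
h_j=\frac1{1-x_jzh_{j+1}},\qquad h_{j+1}\big|_{z=0}=1 .
$$
At $t=0$ this is the classical continued fraction of the Narayana polynomials, with coefficients $b,a,b,a,\dots$. These are nonzero, so all $h_j\in\mathbb R[[t,z]]$ are well defined.

The hierarchy is the case $j=2$, $y=-x_1$ of
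$$
\dot h_j=-\frac{h_j-1}{z}+y\,h_j(h_j-1)+x_jh_j .\tag{4}
$$
Substituting the continued fraction into (4) gives
$$
\dot h_{j+1}+\frac{\dot x_j}{x_j}h_{j+1}=-\frac{h_{j+1}-1}{z}+x_jh_{j+1}(h_{j+1}-1)+y\,h_{j+1}.
$$
At $z=0$ this says $\dot x_j=x_j(y-x_{j+1})$. It then follows that $h_{j+1}$ satisfies (4) with $y=x_j$. Induction proves (3).

Substituting $\mu_1=x_2$ and $\mu_2=x_2(x_2+x_3)$ gives (2). Homogeneity and polynomiality of the Taylor coefficients extend the identities to the closed facet. ∎

### C.3 The quadratic bound (Theorem 4.3)

**Proof plan.** We set $\gamma=0$ and expand each correction formally at $t=\infty$. From the coefficient of $\psi^k$ we keep only the term containing $e^{-kt}$. For these terms the first sites of the lattice decouple and can be solved, while the remaining sites perform repeated integration. A degree count shows that about $k/2$ of these integrations give independent functions.

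Write $\partial=d/dt$. A differential ring is *simple* if its only differential ideals are $0$ and the whole ring.

**Lemma C.1.** *Let $R$ be a simple differential $\mathbb C$-algebra with constants $\mathbb C$. Let $c_1,\dots,c_l\in R$ be linearly independent over $\mathbb C$ modulo $\partial R$. Suppose $\partial Y_i=c_i$ in a differential ring containing $R$. Then the $Y_i$ are algebraically independent over $R$, and $R[Y_1,\dots,Y_l]$ is simple with constants $\mathbb C$.*

*Proof.* It suffices to treat the abstract polynomial ring, because a differential homomorphism from a simple ring is injective.

Let $l=1$ and $Q=r_dY^d+r_{d-1}Y^{d-1}+\cdots$, with $d\ge1$ and $r_d\ne0$. If $\deg\partial Q<d-1$, then $r_d\in\mathbb C$ and $dr_dc_1=-\partial r_{d-1}$, which is impossible. So the constants are $\mathbb C$, and $\partial Q\in R$ implies $Q\in R+\mathbb CY$.

In a nonzero differential ideal, consider the elements of least degree. Their leading coefficients, together with $0$, form a differential ideal of $R$, so one of these elements is monic. Its derivative has lower degree and must vanish. Hence it equals $1$.

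Finally, by the implication above, $c_2,\dots,c_l$ remain independent modulo $\partial R[Y_1]$. Induct on $l$. ∎

**Step 1: rescaled variables and the upper bound.** Write $x_j=y_j$ for odd $j$ and $x_j=\psi y_j$ for even $j$. Then $y_j(0)=1$ and
$$
\begin{gathered}
\dot y_1=y_1(2\gamma-2y_1-\psi y_2),\qquad \dot y_2=-y_2(y_1+y_3),\\
\dot y_j=\psi^{\,j\bmod2}\,y_j(y_{j-1}-y_{j+1})\quad(j\ge3).
\end{gathered}\tag{5}
$$
Let $y_{j,k}$ be the coefficient of $\psi^k$ in $y_j$. The $(N+1)^2$ functions $y_{j,k}$ with $k\le N-\lfloor j/2\rfloor$ satisfy a closed polynomial system. By (2), the coefficients of $\widehat F$ and $\dot F$ through order $N$ are polynomials in them. Adding $F_0,\dots,F_N$ proves the upper bound.

By Lemma B.1, it suffices to prove the lower bound for $\gamma=0$, which we now assume. For $j\ge0$ define
$$
w_j=\psi^{-1-\lfloor j/2\rfloor}(x_{j+4}-x_{j+6}).
$$
Then $w_j(0)=0$, $w_0=y_4-y_6$, and
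$$
\dot y_{j+5}=\psi^{1+\lfloor j/2\rfloor}y_{j+5}w_j\quad(j\ge0),\qquad
\dot w_j=y_{j+4}w_{j-1}-\psi y_{j+6}w_{j+1}\quad(j\ge1).\tag{6}
$$
Induction on the Taylor order gives $w_j\in\mathbb Q[\psi][[t]]$. Write $w_j=\sum_kw_{j,k}\psi^k$.

Let $K_N=\mathbb C\langle y_{1,0},\dots,y_{1,N}\rangle$. Solving the $j$-th equation of (5) for $y_{j+1}$ loses one power of $\psi$ when $j$ is odd, and none when $j$ is even. So $y_{j,k}\in K_N$ for $k\le N-\lfloor j/2\rfloor$. The first equation of (6) then gives
$$
w_{j,k}\in K_N\quad\text{whenever }j+k\le N-3.\tag{7}
$$

**Step 2: formal expansion at infinity.** Put $s=\sqrt{1+2t}$ and $E=e^{-t}$, so that $\partial s=1/s$ and $\partial E=-E$. At order zero,
$$
y_{1,0}=s^{-2},\qquad y_{2,0}=E/s,\qquad y_{j,0}=1\ \ (j\ge3),\qquad w_{j,0}=0 .
$$
For $k\ge1$, equations (5) and (6) determine the following quantities in turn:
$$
y_{j,k}\ (j=3\text{ or }j\ge5),\qquad s^4y_{1,k},\qquad sE^{-1}y_{2,k},\qquad y_{4,k},\qquad w_{1,k},\ w_{2,k},\dots\tag{8}
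$$
Each is a primitive of a polynomial in finitely many earlier quantities, with coefficients in $R_0=\mathbb C(s)[E^{\pm1}]$.

Introduce the formal graded differential ring
$$
\mathcal T=\bigoplus_{k\in\mathbb Z}\mathcal T_k\supset R_0,\qquad \mathcal T_k=\mathbb C((s^{-1}))[\log s]\,E^k .
$$
On $\mathcal T_0$, the map $\partial$ is onto, has kernel $\mathbb C$, and lowers the order in $s$ by at least two. A geometric series shows that $\partial+c$ is bijective on $\mathcal T_k$ for $c\ne k$. In particular, $\partial$ is onto on $\mathcal T$.

The ring $R_0$ has constants $\mathbb C$ and is simple. Indeed, take a nonzero element of a differential ideal with the fewest powers of $E$, normalized so that one term is $1$. Its derivative has fewer terms and so vanishes. The element therefore equals $1$.

Let $R\subset\mathbb C((t))$ be the ring generated over $R_0$ by all $y_{j,k}$ and $w_{j,k}$. It is built by adjoining primitives one at a time. By Lemma C.1, each step either changes nothing or adjoins a polynomial variable and preserves simplicity. Sending each new variable to a corresponding primitive in $\mathcal T$ defines a differential homomorphism $\iota:R\to\mathcal T$ that fixes $R_0$.

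**Step 3: top-degree terms.** Let $\deg$ denote the highest power of $E$. For $k\ge0$, a primitive of an element of degree at most $k$ has degree at most $k$. Induction along (8) gives
$$
\deg\iota y_{2,k}\le k+1,\qquad \deg\iota y_{j,k}\le k\ \ (j\ne2),\qquad \deg\iota w_{j,k}\le k.\tag{9}
$$
Consider the ring of series $\sum_kc_k\psi^k$ with $c_k\in\mathcal T$ and $\deg c_k\le k$. Send such a series to the sum over $k$ of the $\mathcal T_k$-components of $c_k$. This is a differential ring homomorphism to $\mathcal T_0[[E]]$, and it sends $\psi$ to $0$.

Apply $\iota$ followed by this map. Denote the images of $x_1,x_2,x_3,y_4,w_j$ by $X_1,X_2,X_3,V,W_j$. By (6), each $y_j$ with $j\ge5$ maps to $1$. We obtain
$$
\begin{gathered}
\partial X_1=-X_1(2X_1+X_2),\qquad \partial X_2=-X_2(X_1+X_3),\\
\partial X_3=X_2X_3,\qquad \partial V=V(X_3-1),
\end{gathered}\tag{10}
$$
together with $W_0=V-1$ and $\partial W_j=W_{j-1}$.

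The lowest terms of $X_1,X_2,X_3,V$ are $s^{-2},E/s,1,1$. They determine the solution of (10) uniquely. Indeed, the higher terms are found in the order (8), and $\partial$ is injective on $\mathcal T_k$ for $k\ge1$.

**Step 4: solution of (10).** Let a prime denote $d/ds=s\partial$. Define $u\in\mathcal T_1$ by $u'''=-E$. Then
$$
u''+su'-2u=0,\tag{11}
$$
because the second derivative of the left side is $u''''+su'''=0$, and differentiation is injective on $\mathcal T_1$.

The series $\chi=s+u'$ satisfies $\chi''+s\chi'=\chi$ and $\chi'''=-s\chi''$. Put $D=\chi^{-1}d/ds$ and
$$
\widetilde X_1=\frac{\chi'}{\chi^2},\qquad \widetilde X_2=-\frac{\chi''}{\chi\chi'},\qquad \widetilde X_3=\frac1{\chi'},\qquad \widetilde V=\chi'e^{-u}.
$$
By the two identities for $\chi$, their logarithmic $D$-derivatives are
$$
-2\widetilde X_1-\widetilde X_2,\qquad -\widetilde X_1-\widetilde X_3,\qquad \widetilde X_2,\qquad \widetilde X_3-1 .
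$$
So they solve (10) with $D$ in place of $\partial$, and they have the required lowest terms.

The formal time change $\Phi h=\sum_ku^k\partial^kh/k!$ is an automorphism of $\mathcal T_0((E))$ that preserves lowest terms. Since $1+\partial u=\chi/s$, it satisfies $D\Phi=\Phi\partial$. By uniqueness, $X_i=\Phi^{-1}\widetilde X_i$ and $V=\Phi^{-1}\widetilde V$. Using $\Phi E=Ee^{-u}$, we get
$$
(\partial+1)V=VX_3=\Phi^{-1}(e^{-u})=E\,\Phi^{-1}(E^{-1}).
$$
Lagrange's inversion formula [6] is the formal identity
$$
\Phi^{-1}h=h+\sum_{k\ge1}\frac{(-1)^k}{k!}\,\partial^{k-1}(u^k\partial h).
$$
With $h=E^{-1}$, it shows that the $\mathcal T_k$-component of $(\partial+1)V$ is $\frac{(-1)^k}{k!}(\partial+1)^{k-1}u^k$. For $k\ge2$, both $\partial$ and $\partial+1$ are invertible on $\mathcal T_k$. The $\mathcal T_k$-component of $W_j$ is therefore
$$
W_{j,k}=\frac{(-1)^k}{k!}\,\partial^{-j}(\partial+1)^{k-2}u^k\qquad(k\ge2).\tag{12}
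$$

**Step 5: independent integrals.** Let $\vartheta=u''$, so that $\vartheta'=-E$. The equation $r'-sr=-1$ has no rational solution: a pole of $r$ would survive on the left side, and a nonzero polynomial would give positive degree. So $\partial\vartheta\notin\partial R_0$.

By Lemma C.1, $R_1=R_0[\vartheta]$ is a polynomial ring over $R_0$ and is simple with constants $\mathbb C$. It is a graded subring of $\mathcal T$. Since $u'=s\vartheta-E$ and $2u=\vartheta+su'$, the pairs $(u,u')$ and $(\vartheta,E)$ span the same plane over $\mathbb C(s)$.

**Lemma C.2.** *Let $k\ge1$ and $0\ne P\in\mathbb C[s]$. If $Pu^k=Q'$ for some $Q\in R_1$, then $\deg P\ge k-1$.*

*Proof.* By the grading, we may take $Q=\sum_{i\le d}c_i(s)\vartheta^iE^{k-i}$ with $c_d\ne0$. If $d>k$, the coefficient of $\vartheta^d$ in $Q'$ is $(c_dE^{k-d})'\ne0$, whereas in $Pu^k$ it is zero. So $d\le k$, and
$$
Q=\sum_{i=0}^kr_i\,u^{k-i}(u')^i,\qquad r_i\in\mathbb C(s).
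$$
Differentiate using (11) and compare coefficients. With $r_{k+1}=0$,
$$
(k-i+1)\,r_{i-1}=i\,s\,r_i-r_i'-2(i+1)\,r_{i+1}\quad(1\le i\le k),\qquad P=r_0'+2r_1 .
$$
In particular $r_k\ne0$. If $r_k$ had a pole, its order would grow by one at each step, and $P$ would have a pole. So $r_k$ is a polynomial, say of degree $e$, and we may scale it to be monic.

By downward induction, $r_i$ has degree $e+k-i$ and a positive leading coefficient. The leading terms of $r_0'$ and $2r_1$ cannot cancel. Hence $\deg P=e+k-1$. ∎

Let $\Lambda=\{(j,k):j\ge1,\ k\ge2j+1\}$, and recall that $t=(s^2-1)/2$. The equation $\partial Q=t^{j-1}u^k$ means $Q'=st^{j-1}u^k$. For $(j,k)\in\Lambda$, the polynomial $st^{j-1}$ has degree $2j-1\le k-2$.

Lemma C.2 and the grading show that the elements $t^{j-1}u^k$, $(j,k)\in\Lambda$, are linearly independent modulo $\partial R_1$. By Lemma C.1, their primitives $I_{j,k}\in\mathcal T_k$ are algebraically independent over $R_1$.

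Repeated integration by parts gives
$$
\partial^{-j}u^k=\sum_{i=1}^j\frac{(-1)^{i-1}t^{j-i}}{(i-1)!\,(j-i)!}\,I_{i,k}.
$$
By (12), $W_{j,k}$ is a nonzero constant multiple of $I_{j,k}$ plus an element of $R_1[I_{1,k},\dots,I_{j-1,k}]$. So the $W_{j,k}$, $(j,k)\in\Lambda$, are algebraically independent.

**Step 6: counting.** Suppose the $w_{j,k}$, $(j,k)\in\Lambda$, satisfied a nonzero polynomial relation over $\mathbb C$. Give $w_{j,k}$ weight $k$ and apply $\iota$. By (9), the top-weight part of the polynomial would vanish on the $W_{j,k}$, contradicting Step 5. Hence these $w_{j,k}$ are independent. By (7), for $N\ge6$,
$$
d_N(x_1)\ \ge\ \#\{(j,k)\in\Lambda:j+k\le N-3\}=\sum_{j\ge1}(N-3-3j)_+\ \ge\ \frac{(N-6)^2}{6}.
$$
Finally, at $\gamma=0$ and $a=1$, equations (2) and (3) give
$$
\widehat F=-\tfrac12(\dot x_1+x_1^2),\qquad \dot F=-2(\ddot x_1+5x_1\dot x_1+3x_1^3).
$$
For either curve $f$, adjoin $y_{1,k}$ and $\dot y_{1,k}$, $k\le N$, to $\mathbb C\langle f_0,\dots,f_N\rangle$. The result is a differential field containing $K_N$. Therefore
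$$
d_N(f)\ge d_N(x_1)-2(N+1)\ge \frac{N^2}{6}-4N .
$$
For $N<6$ the bound is trivial. ∎

### C.4 PDEs and spectral averages (Corollary 4.4)

Call $f\in\mathbb C[[t,\psi]]$ *tame* if there is a finitely generated differential field $\mathbb C\subset K\subset\mathbb C((t))$ with
$$
\operatorname{trdeg}_KK\langle f_0,\dots,f_N\rangle=O(N).
$$
Enlarging $K$ preserves this bound. We first show that every element of $\mathcal S$ is tame. The operations in (S1) clearly preserve tameness.

*Averages.* The moment $\int(\lambda-1)^j\nu_\psi(d\lambda)$ is a polynomial in $\psi$ of size $O(\psi^{j/2})$ as $\psi\to0$. So the terms of the average through order $N$ are linear combinations of $h_0,\dots,h_{2N}$. Thus (S3) preserves tameness.

*Equations.* Suppose $f$ solves a nonzero polynomial PDE with tame coefficients. Multiplying by a power of $\psi$, write it as $P[f]=0$, where $P$ is a polynomial in the variables $\partial_t^i(\psi\partial_\psi)^jf$ with $i\le r$. Choose such a $P$ of least total degree. Then its partial derivatives $P_{ij}[f]$ do not all vanish.

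Let $v$ be their least order in $\psi$, and let $p_{ij}(t)$ be their coefficients at $\psi^v$. For $k>v$, put $g=\sum_{l<k}f_l\psi^l$. Taylor expansion of $P$ at $f$ gives
$$
P[g]=-\sum_{i,j}P_{ij}[f]\,\partial_t^i(\psi\partial_\psi)^j(f-g)+O(\psi^{2k}).
$$
Taking the coefficient of $\psi^{k+v}$, we find
$$
\sum_{i\le r}\Big(\sum_jp_{ij}k^j\Big)f_k^{(i)}=-[\psi^{k+v}]\,P[g].
$$
For all $k$ beyond some $k_0\ge v$, this is a nonzero linear ODE for $f_k$ of order at most $r$. It involves only $f_0,\dots,f_{k-1}$ and the terms through order $k+v$ of the coefficients of $P$. Include $f_0,\dots,f_{k_0}$ in $K$. Each further $f_k$ then adds at most $r$ to the transcendence degree. So (S2) preserves tameness.

*The small-data curves are not tame.* Let $f$ be one of them, and put $K_N^f=\mathbb C\langle f_0,\dots,f_N\rangle$. Let $K$ be any finitely generated differential field. Let $K'\subset K$ be generated by a differential transcendence basis of $K$, so that $c=\operatorname{trdeg}_{K'}K$ is finite.

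The field $K_N^f$ is differentially algebraic over $\mathbb C$. Differential transcendence degree is additive in towers [12, Chapter II], so the basis stays differentially independent over $K_N^f$. Hence $K'$ and $K_N^f$ are algebraically disjoint over $\mathbb C$, and Theorem 4.3 gives
$$
\operatorname{trdeg}_KK\langle f_0,\dots,f_N\rangle\ \ge\ d_N(f)-c\ \ge\ \frac{N^2}{6}-4N-c .
$$
Therefore $f$ is not tame, and $f\notin\mathcal S$. ∎
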